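# Forward Markets for No-Regret Suppliers: The Exact Cost of Unpredictable Production

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ suppliers, each with a private and constant value per unit of power, who share a renewable production. The production is an arbitrary individual sequence in $[1,H]$. The grid operator observes the past and may redesign the market at every period, with any finite message sets and any bounded payments, provided that the payments of a period do not depend on that period's production. We prove that suppliers without external regret can conceal a box of value profiles from every such operator if, and only if, the product over the suppliers of the ratios between their highest and lowest values is at most $H$. When the values are a priori unknown to within a factor of at least $H$, we deduce in closed form the best fraction of the optimal welfare that the operator can guarantee in the long run against all Hannan consistent suppliers. As $H$ grows, this fraction is equivalent to $\max\{1/n;\ \ln\ln H/\ln H\}$, and a memoryless rule attains this equivalent. In contrast, if the suppliers have no internal regret, a fixed penalty on their disagreement guarantees a fraction arbitrarily close to 1.

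**Keywords:** Distributed Learning ; External and Internal Regret ; Mechanism Design ; Price of Anarchy ; Individual Sequences

## 1 Introduction

Suppliers commit to buying wind and solar power before anyone knows how much will be produced. Le Cadre and Bedo [14] model this situation as a repeated game. The production is an individual sequence with no probabilistic structure, it is rationed in proportion to the suppliers' weighted orders, and each supplier learns by minimizing its regret. They bound the suppliers' total loss in terms of the disagreement between their forecasts, and compare external and internal regret by simulation. They ask whether the regulator should encourage collaboration and, in their conclusion, whether the operator could design more general mechanisms. The present article determines what the best mechanism can achieve.

Much is known when valuations are fixed. Proportional allocation retains $3/4$ of the optimal welfare at a pure Nash equilibrium [13], and smooth mechanisms retain a constant fraction under any no-regret play [19]. Lykouris et al. extend such bounds to slowly changing populations [16]. Zhang et al. prove that a principal who can pay the agents and send them signals can learn the utilities of arbitrary no-regret learners in a fixed game, and then steer them [21]. Banerjee et al. study implementation in correlated equilibrium under complete information [1]. For the first-price auction, Feldman et al. show that correlated equilibria are efficient while coarse correlated equilibria need not be [9].

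Less is known when payoffs depend on a state revealed after the agents have acted. Camara et al. [5] and Collina et al. [7] study a principal facing one learner. They observe that the learner may behave as if it had private information about the state, and they obtain positive results under stronger behavioral assumptions. Following Nekipelov et al. [18], Lomys and Magnolfi [15] estimate the parameters compatible with no-regret play in a given game. Eden et al. bound the price of anarchy of simple auctions with interdependent values [8]. Brooks and Du maximize the revenue guaranteed over all information structures, for a pure common value with a known distribution [3]. To our knowledge, no earlier work determines the best welfare guarantee over all mechanisms for no-regret learners facing an adversarial common state, nor shows that this optimum depends on the regret criterion.

We address three questions, for a production in $[1,H]$ and for payments fixed before delivery.

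- *What can the operator learn about private unit values from Hannan consistent play?* In the worst case, it can confine them to intervals $[l_i,u_i]$ with $\prod_i u_i/l_i$ arbitrarily close to $H$, and it cannot do better (Corollary 6 and the proof of Theorem 7). Thus $n$ suppliers together can conceal exactly the same total factor as one supplier alone.
- *What welfare can it guarantee?* If the values are a priori unknown to within a factor of at least $H$, the supremum of the long-run guarantees is an explicit number $1/\Lambda(n,H)$ (Theorem 7), with $\Lambda(n,H)\sim\min\{n;\ \ln H/\ln\ln H\}$. A memoryless rule is asymptotically optimal, and its guarantee extends to concave values that fluctuate by a factor of at most $H$ (Theorem 8). Proportional rationing can fall to $4/\sqrt H$.
- *Should it enforce collaboration?* If the suppliers have no internal regret, penalizing their disagreement brings the guarantee arbitrarily close to 1 (Corollary 11). If they are only Hannan consistent, neither penalties nor a shared forecast can lift it above $1/\Lambda(n,H)$.

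Section 2 presents the model, and Section 3 solves an auxiliary static problem. Section 4 treats external regret and Section 5 treats internal regret. Three proofs are deferred to the Appendix.

We write $x_+\triangleq\max\{x;0\}$, coordinate by coordinate for vectors, and $\|\cdot\|$ for the Euclidean norm.

## 2 The model

### 2.1 Description of the agents

There are $n\ge 2$ suppliers $s_1,\dots,s_n$, one generator and one operator. The generator produces $\nu(t)\in[1,H]$ units at period $t$, where $H>1$. Nothing else is assumed about this sequence. The possible splits of the production form the set
$$\mathcal X\triangleq\Big\{\alpha\in\mathbb R_+^n:\sum_i\alpha_i\le1\Big\}.$$

As in Equation (15) of [14], power is permanently short, and each unit delivered to $s_i$ saves a shortage cost $\gamma_i$. In [14] this cost is a published tariff. Here it is a real and private cost: the operator knows only $H$ and that $\gamma\in[\underline\gamma,\overline\gamma]^n$, with $\underline\gamma>0$.

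The operator fixes finite message sets $A_1,\dots,A_n$, a finite signal set $\mathcal E$ and a bound $P$. A *rule* is any pair of maps $\alpha:\prod_iA_i\to\mathcal X$ and $p:\prod_iA_i\to[-P,P]^n$. Payments may include prices, penalties and subsidies.

**Game played at period $t$**

(i) The operator announces a rule $(\alpha^t,p^t)$ and a signal $f(t)\in\mathcal E$, for instance a common forecast.

(ii) The suppliers simultaneously send messages $\mathbf a(t)=(a_1(t),\dots,a_n(t))$.

(iii) The messages and the production become public. Supplier $s_i$ receives the share $\alpha_i(t)\triangleq\alpha_i^t(\mathbf a(t))$ and obtains the utility $\pi_i^t(\mathbf a(t))$, where
$$\pi_i^t(\mathbf a)=\gamma_i\,\nu(t)\,\alpha_i^t(\mathbf a)-p_i^t(\mathbf a).\tag{1}$$

A *design* consists of the sets $A_i$ and $\mathcal E$, the bound $P$, and a map from past messages and productions to the next announcement. It is *memoryless* if the announcement never changes. A *play* is a sequence $(\nu(t),\mathbf a(t))_{t\ge1}$.

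The one substantive restriction is that $p^t$ does not depend on $\nu(t)$. This is a forward market, like that of [14], where generators are paid for the quantities ordered. Our impossibility results do not apply to payments indexed on the current production. They do apply to any other common factor of the values on which payments cannot be indexed.

### 2.2 Regret criteria and the operator's program

Given a rule, a production $\nu$ and messages $\mathbf a$, the gain of $s_i$ from sending $a'$ instead, when its unit value is $\theta$, equals
$$r_i(\theta,a')\triangleq\theta\nu\big[\alpha_i(a',\mathbf a_{-i})-\alpha_i(\mathbf a)\big]-\big[p_i(a',\mathbf a_{-i})-p_i(\mathbf a)\big].$$
We write $r_i^t$ for this function at period $t$. The external and internal regrets [6] are
$$R_i(T)\triangleq\max_{a'\in A_i}\sum_{t\le T}r_i^t(\gamma_i,a'),\qquad RI_i(T)\triangleq\max_{a,a'\in A_i}\ \sum_{t\le T:\,a_i(t)=a}r_i^t(\gamma_i,a').$$
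As usual, they hold the announced rules and the other messages fixed. A play is *Hannan consistent for $\gamma$* if $\limsup_T R_i(T)/T\le0$ for every $i$.

The efficiency of a play is the ratio of its welfare to the optimal welfare:
$$E_T(\gamma)\triangleq\frac{\sum_{t\le T}\nu(t)\,\gamma\cdot\alpha(t)}{\max_i\gamma_i\ \sum_{t\le T}\nu(t)}.$$
The *external guarantee* of a design is the infimum of $\liminf_T E_T(\gamma)$ over all $\gamma\in[\underline\gamma,\overline\gamma]^n$ and all plays that are Hannan consistent for $\gamma$. The *internal guarantee* is defined likewise with $RI_i$. The operator seeks to maximize these guarantees.

## 3 Resolution of the static allocation problem

A *box* is a set $B=\prod_i[l_i,u_i]$ with $0<l_i\le u_i$. Its *spread* is $\prod_ih_i$, where $h_i\triangleq u_i/l_i$. We first study an operator who must choose a split knowing only that $\gamma$ lies in a box of spread at most $H$. Let
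$$\phi(h,y)\triangleq\frac{hy}{1+(h-1)y},$$
$$\Lambda(n,H)\triangleq\max\Big\{\sum_{i=1}^n\phi(h_i,y_i)\ :\ y_i\ge0,\ \sum_iy_i=1,\ h_i\ge1,\ \prod_ih_i\le H\Big\}.\tag{2}$$

**Lemma 1.** *Write $\Lambda=\Lambda(n,H)$.*

*(a) For every box $B$ of spread at most $H$, there is $\alpha\in\mathcal X$ such that $\gamma\cdot\alpha\ge\max_i\gamma_i/\Lambda$ for all $\gamma\in B$.*

*(b) If $\overline\gamma\ge H\underline\gamma$, there are a box $B\subseteq[\underline\gamma,\overline\gamma]^n$ of spread at most $H$, profiles $\gamma^1,\dots,\gamma^n\in B$ and a probability vector $w$ such that*
$$\sum_jw_j\frac{\gamma^j\cdot\alpha}{\max_i\gamma_i^j}\le\frac1\Lambda\qquad\text{for all }\alpha\in\mathcal X.$$

*Proof of Lemma 1.* For a box $B$, let $\gamma^j$ be the corner with $\gamma_j^j=u_j$ and $\gamma_i^j=l_i$ for $i\ne j$.

(a) For all $\gamma\in B$ and all $j$, we have $\gamma\cdot\alpha/\gamma_j\ge\gamma^j\cdot\alpha/u_j$. It therefore suffices to show that $v\triangleq\max_\alpha\min_j\gamma^j\cdot\alpha/u_j$ is at least $1/\Lambda$. By the Minimax Theorem, there is a probability vector $w$ such that
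$$v\ge w_i+l_i\sum_{j\ne i}\frac{w_j}{u_j}\qquad\text{for every }i.$$
Set $c=\sum_jw_j/u_j$ and $y_j=w_j/(cu_j)$. Then $y$ is a probability vector and $w_i=cl_ih_iy_i$. The inequality becomes $v\ge cl_i(1+(h_i-1)y_i)$, so $w_i\le v\,\phi(h_i,y_i)$. Summing over $i$ gives $1\le v\Lambda$.

(b) Take a maximizer $(h,y)$ of (2). For $c>0$, set
$$l_i=\frac{c}{1+(h_i-1)y_i},\qquad u_i=h_il_i.$$
Then $c/h_i\le l_i\le c\le u_i\le ch_i$. Hence $\max_i\gamma_i^j=u_j$, and $u_j/l_i\le h_ih_j\le H$ for $i\ne j$. Since also $u_i/l_i\le H$, we can choose $c$ so that $B\subseteq[\underline\gamma,\overline\gamma]^n$.

Let $w_j=\phi(h_j,y_j)/\Lambda=y_ju_j/(c\Lambda)$. For every $i$, we have $\sum_jy_j\gamma_i^j=y_iu_i+(1-y_i)l_i=c$. The sum in the statement therefore equals $\sum_i\alpha_i/\Lambda$. □

**Proposition 2.** *For $1\le k\le n$, let $h=H^{1/k}$ and*
$$\Lambda_k\triangleq\begin{cases}1+k\,\dfrac{\sqrt h-1}{\sqrt h+1}&\text{if }k<n\text{ and }\sqrt h\ge k-1,\\[2ex]\dfrac{kh}{h+k-1}&\text{otherwise.}\end{cases}$$
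*Then $\Lambda(n,H)=\max_k\Lambda_k$, and this is a continuous function of $H$. As $H\to+\infty$, uniformly in $n\ge2$,*
$$\Lambda(n,H)=(1+o(1))\min\Big\{n;\ \frac{\ln H}{\ln\ln H}\Big\}.$$

*Proof of Proposition 2.* See Appendix A.

## 4 Distributed learning game under external regret

We now show that the value of the repeated design problem equals that of the static problem.

### 4.1 What the suppliers can conceal

The following lemma is the key step. Its product distribution comes from Hart and Schmeidler's existence proof for correlated equilibria [12]. The new ingredient is the choice of the production, which makes a supplier's value symmetric in its true type and in the type that it imitates.

**Lemma 3.** *Let $B$ be a box of spread at most $H$. For every rule and all weights $\lambda_i(e,a')\ge0$, indexed by $e\in\{0,1\}$ and $a'\in A_i$, there are $\nu\in[1,H]$ and $\mathbf a\in\prod_iA_i$ such that*
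$$\sum_i\sum_{e,a'}\lambda_i(e,a')\,r_i(l_ih_i^e,a')\le0.\tag{3}$$

*Proof of Lemma 3.* Write $\lambda_i=L_i\mu_i$, where $L_i\ge0$ and $\mu_i$ is a probability distribution on $\{0,1\}\times A_i$. Draw $(e_i,a_i)$ from $\mu_i$, independently for each $i$, and set
$$\nu=\prod_jh_j^{e_j}\in[1,H].$$
Fix $i$, and let $(e_i',a_i')$ be another independent draw from $\mu_i$. The expectation of the $i$-th term of (3) is $L_i$ times the expectation of
$$l_i\,h_i^{e_i+e_i'}\prod_{j\ne i}h_j^{e_j}\ \big[\alpha_i(a_i',\mathbf a_{-i})-\alpha_i(a_i,\mathbf a_{-i})\big]-\big[p_i(a_i',\mathbf a_{-i})-p_i(a_i,\mathbf a_{-i})\big].$$
Exchanging $(e_i,a_i)$ and $(e_i',a_i')$ preserves the joint distribution and changes the sign of this expression. Its expectation is therefore zero. The left side of (3) thus has mean zero, and some realization satisfies (3). □

To pass from one period to a whole play, we use Blackwell's approachability argument [2], in the form of regret matching [11] with the truncation of [20].

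**Theorem 4.** *Let $B\subseteq[\underline\gamma,\overline\gamma]^n$ be a box of spread at most $H$. Every design admits a play that is Hannan consistent for all $\gamma\in B$ simultaneously. More precisely, with $C\triangleq(\overline\gamma H+2P)\sqrt{2\sum_i|A_i|}$, this play satisfies*
$$\sum_{T'\le t\le T:\ f(t)=f}r_i^t(\theta,a')\le C\sqrt T\tag{4}$$
*for all $i$, $\theta\in[l_i,u_i]$, $a'\in A_i$, $f\in\mathcal E$ and $1\le T'\le T$.*

*Proof of Theorem 4.* Let $g_t$ be the vector with coordinates
$$g_t(i,e,a',f)=r_i^t(l_ih_i^e,a')\,\mathbf 1_{f(t)=f}.$$
Set $Q_0=0$ and $Q_t=(Q_{t-1}+g_t)_+$. After the announcement of period $t$, choose $(\nu(t),\mathbf a(t))$ by Lemma 3 with the weights $\lambda_i(e,a')=Q_{t-1}(i,e,a',f(t))$. Then $Q_{t-1}\cdot g_t\le0$.

The vector $g_t$ has at most $2\sum_i|A_i|$ nonzero coordinates, each at most $\overline\gamma H+2P$ in absolute value. Hence
$$\|Q_t\|^2\le\|Q_{t-1}+g_t\|^2\le\|Q_{t-1}\|^2+C^2,$$
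and $\|Q_T\|\le C\sqrt T$. Since $g_t\le Q_t-Q_{t-1}$ and $Q_{T'-1}\ge0$, we have $\sum_{t=T'}^Tg_t\le Q_T$ in each coordinate. This proves (4) for $\theta\in\{l_i,u_i\}$. It extends to $[l_i,u_i]$ because $r_i^t$ is affine in $\theta$. Summing over $f$ gives $R_i(T)\le|\mathcal E|C\sqrt T$. □

By (4), the values remain concealed even if the suppliers must control their regret on every time interval and conditionally on the shared forecast.

This play is produced by valid learning strategies. It is determined by the design and the box, so the production sequence can be fixed in advance. Supplier $s_i$ sends its prescribed messages as long as $R_i(t)\le|\mathcal E|C\sqrt t$, and otherwise switches permanently to the exponential forecaster [6]. This strategy never observes the current production, and it is Hannan consistent against all opponents and all productions.

### 4.2 What the operator can detect

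When the spread exceeds $H$, the operator can check the suppliers against one another. It makes each of them a yes-or-no offer, whose unit price is multiplied by $h_j$ whenever another supplier $s_j$ accepts.

Let $l_i,u_i$ be positive numbers with $\overline h\triangleq\prod_ih_i>H$, where $h_i=u_i/l_i$. We do not require $h_i\ge1$ here. For $0\le k\le n-1$, set
$$\Delta\triangleq\frac{1-H/\overline h}{n+1},\qquad\beta_k\triangleq\frac{k!\,(n-1-k)!}{n!},\qquad c_k\triangleq1-(k+1)\Delta>0.$$
The *test of $(l,u)$* uses $A_i=\{0,1\}$. Writing $k_i=\sum_{j\ne i}a_j$, it is defined by
$$\hat\alpha_i(\mathbf a)=\frac{a_i\,\beta_{k_i}}{u_i\prod_{j\ne i}h_j^{a_j}},\qquad\hat p_i(\mathbf a)=a_i\,\beta_{k_i}\,c_{k_i}.\tag{5}$$
Multiplying both maps by a small constant $\sigma>0$ makes the shares feasible and multiplies every gain $r_i$ by $\sigma$.

**Lemma 5.** *Under (5), for all $\nu\in[1,H]$ and all $\mathbf a\in\{0,1\}^n$,*
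$$\sum_i\big[r_i(u_i,1)+r_i(l_i,0)\big]\ge2^{-n}\Delta.$$

*Proof of Lemma 5.* Let $k=\sum_ja_j$ and $\psi=\prod_jh_j^{-a_j}$. Each of the $n-k$ suppliers with $a_i=0$ contributes $\beta_k(\nu\psi-c_k)$. Each of the $k$ suppliers with $a_i=1$ contributes $\beta_{k-1}(c_{k-1}-\nu\psi)$.

If $0<k<n$, then $(n-k)\beta_k=k\beta_{k-1}=\binom nk^{-1}$. The production cancels and the sum equals $\binom nk^{-1}\Delta$. If $k=0$, the sum is $\nu-c_0\ge\Delta$. If $k=n$, it is $c_{n-1}-\nu/\overline h\ge1-n\Delta-H/\overline h=\Delta$. □

**Corollary 6.** *Let $B\subseteq[\underline\gamma,\overline\gamma]^n$ be a box. Every design admits a play that is Hannan consistent for all $\gamma\in B$ if, and only if, the spread of $B$ is at most $H$.*

*Proof of Corollary 6.* Sufficiency is Theorem 4. If the spread exceeds $H$, repeat the scaled test of $(l,u)$ forever. By Lemma 5, the external regrets at the two profiles $l$ and $u$ sum to at least $\sigma2^{-n}\Delta T$. No play is Hannan consistent for both. □

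### 4.3 The optimal guarantee

**Theorem 7.** *Assume that $\overline\gamma\ge H\underline\gamma$. The supremum of the external guarantee over all designs is*
$$\frac1{\Lambda(n,H)}.$$
*It is approached by designs with two messages per supplier, no signals and non-negative payments, in which one of the two messages is always free of charge.*

*Proof of Theorem 7.* **Upper bound.** Fix a design. Take $B$, $\gamma^j$ and $w$ from Lemma 1(b), and the play given by Theorem 4. Applying Lemma 1(b) to the split $\sum_{t\le T}\nu(t)\alpha(t)/\sum_{t\le T}\nu(t)$ gives
$$\sum_jw_jE_T(\gamma^j)\le\frac1{\Lambda(n,H)}\qquad\text{for every }T.$$
Hence $\liminf_TE_T(\gamma^j)\le1/\Lambda(n,H)$ for some $j$, and the play is Hannan consistent for $\gamma^j$.

**Lower bound.** Fix $\varepsilon\in(0,1)$ and $\zeta>1$ with $\zeta^{2n}<H$. The operator keeps a state $(l,u)$ and a split $\alpha^*$, which is initially arbitrary. It runs the following epoch over and over. The constants $\sigma$ and $\tau$ are chosen below.

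*Initialization.* Set $l_i=\underline\gamma$ and $u_i=\overline\gamma$ for all $i$. Then $\prod_iu_i/l_i\ge H^2>\zeta^{2n}H$.

*Testing.* As long as $\prod_iu_i/l_i>\zeta^{2n}H$, let $(\hat\alpha,\hat p)$ be the test of $(\zeta l,u/\zeta)$, and announce the rule $\big((1-\varepsilon)\alpha^*+\sigma\hat\alpha,\ \sigma\hat p\big)$. After each period $T$, compute the $2n$ statistics
$$\sum_{t=1}^Tr_i^t(u_i/\zeta,1)\qquad\text{and}\qquad\sum_{t=1}^Tr_i^t(\zeta l_i,0).$$
These sums run from the start of the game and use only public information. If some statistic is at least $\tau T$, select one such statistic. Replace $u_i$ by $u_i/\zeta$ if it is of the first kind, and $l_i$ by $\zeta l_i$ if it is of the second kind.

*End of the epoch.* If $l_i\le u_i$ for all $i$, replace $\alpha^*$ by the split that Lemma 1(a) gives for this box, with $\zeta^{2n}H$ in place of $H$.

Each update divides $\prod_iu_i/l_i$ by $\zeta$. An epoch therefore contains a bounded number of updates, and only finitely many tests can occur. Choose $\sigma>0$ so that $\sigma\sum_i\hat\alpha_i\le\varepsilon$ for all these tests and all messages. Then choose $\tau>0$ so that $\sigma2^{-n}\Delta\ge4n\tau$ for all these tests. The rules are feasible and the payments are bounded.

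Every epoch ends. Indeed, the term $(1-\varepsilon)\alpha^*$ does not affect the gains $r_i^t$. By Lemma 5, the sum of the $2n$ statistics grows by at least $4n\tau$ per period while the state is unchanged. If the state never changed, this sum would eventually exceed $2n\tau T$, which forces an update.

Now let the play be Hannan consistent for $\gamma$. There is $T_0$ such that $R_i(T)<\tau T$ for all $i$ and all $T\ge T_0$. In every rule used, $r_i^t(\theta,1)$ is non-decreasing in $\theta$ and $r_i^t(\theta,0)$ is non-increasing in $\theta$. After $T_0$, the operator thus lowers $u_i$ only if $\gamma_i<u_i/\zeta$, and raises $l_i$ only if $\gamma_i>\zeta l_i$. Every epoch that starts after $T_0$ therefore ends with a box containing $\gamma$. From the end of the first such epoch onwards,
$$\gamma\cdot\alpha(t)\ge\frac{1-\varepsilon}{\Lambda(n,\zeta^{2n}H)}\max_i\gamma_i.$$
The external guarantee is at least this fraction. Letting $\varepsilon\to0$ and $\zeta\to1$ concludes, by continuity of $\Lambda$. □

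**Numerical illustration.** For two suppliers, the optimal guarantee is $(1+H^{-1/2})/2$. Table 1 evaluates the formula of Proposition 2.

| | $H=2$ | $H=10$ | $H=100$ | $H=10^4$ |
|---|---|---|---|---|
| $n=2$ | 0.854 | 0.658 | 0.550 | 0.505 |
| $n=3$ | 0.853 | 0.641 | 0.477 | 0.364 |
| $n=10$ | 0.853 | 0.641 | 0.477 | 0.325 |

Table 1: The optimal external guarantee $1/\Lambda(n,H)$.

### 4.4 An asymptotically optimal memoryless rule

The design of Theorem 7 observes past productions and may take very long to settle. We now look for a memoryless rule with a guarantee at every horizon.

Proportional rationing is far from optimal. Consider the rule of [14] with equal weights and a unit price, so that $\alpha_i=a_i/\sum_ja_j$ and $p_i=a_i$. Let $n=3$, $H\ge5$, $\delta=H^{-1/2}$ and $\gamma=(1,\delta,\delta)$. Let $x\ge1$ solve $(1+2x)^2=H(1+x)$, and suppose that the orders $0$, $\delta$ and $\delta x$ are allowed. On a fraction $w=\delta(1+x)/(2x)$ of the periods, take $\nu=H$ and $\mathbf a=(\delta,\delta x,\delta x)$. On the others, take $\nu=1$ and $\mathbf a=(\delta,0,0)$. The first-order conditions hold at every period for $s_2$ and $s_3$, and on average for $s_1$. By concavity, the play is Hannan consistent. Since $w\ge\delta/2$ and $1+2x\ge H/2$, its limit efficiency is at most
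$$\frac1{wH}+\frac1{1+2x}+\delta\le\frac4{\sqrt H}.$$

The remedy is to let the price grow factorially with the ordered volume. Let $M$ be the smallest integer such that $(M-2)!\ge2H$. Let $\Phi(D)\triangleq\Gamma(\max\{D;2\})$, where $\Gamma$ is Euler's function.

**Factorial rule**

(i) Each supplier sends an order $q_i\in[0,1]$ and a bid $b_i\ge0$.

(ii) Orders are accepted by decreasing bid, with ties broken by index, up to a total volume $M$. The last one may be accepted in part. Let $\hat q_i$ be the accepted part of $q_i$, and let $D(z)\triangleq\sum_{j:\,b_j\ge z}\hat q_j$.

(iii) Shares and payments are
$$\alpha_i=\frac{\hat q_i}M,\qquad p_i=\hat q_i\sup_{0\le z\le b_i}z\,\Phi(D(z)).$$

We analyze this rule for more general values. In (1) and in the regrets, replace $\gamma_i\nu(t)\alpha_i$ by $V_i^t(\alpha_i)$. We assume that $V_i^t:[0,1]\to\mathbb R_+$ is concave, that $V_i^t(0)=0$, and that
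$$V_i\le V_i^t\le HV_i\qquad\text{for all }t,\tag{6}$$
for some function $V_i$ unknown to the operator. The fluctuations need not be common to the suppliers. In particular, shortage need not be permanent: (6) holds for $V_i^t(x)=\gamma_i\min\{d_i(t);\nu(t)x\}$ whenever the microgrid demand $d_i(t)$ varies by a factor of at most $H$.

**Theorem 8.** *Under these assumptions, let $o\in\mathcal X$. Suppose that each $A_i$ contains a message $(o_i,b_i^*)$ with*
$$\frac{V_i(o_i)}{2M^2}\le o_ib_i^*\le\frac{V_i(o_i)}{M^2}.$$
*Under the factorial rule, every play satisfies, for every $T$,*
$$\sum_{t\le T}\sum_iV_i^t(\alpha_i(t))\ \ge\ \frac{M-1}{M^2}\sum_{t\le T}\sum_iV_i^t(o_i)-\sum_iR_i(T).$$

*Proof of Theorem 8.* See Appendix B.

**Corollary 9.** *In the model of Section 2, there is a memoryless design whose external guarantee is at least $(1-o(1))/\Lambda(n,H)$ as $H\to+\infty$, uniformly in $n$, $\underline\gamma$ and $\overline\gamma$.*

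*Proof of Corollary 9.* Use the messages $(0,0)$ and $(1,b)$, where $b$ ranges over the integer powers of 2 in $[\underline\gamma/(2M^2),\overline\gamma/M^2]$. Apply Theorem 8 with the split $o$ that gives everything to a supplier of highest value. The guarantee is at least $(M-1)/M^2$, and $M\sim\ln H/\ln\ln H$ by Stirling's formula. The equal split guarantees $1/n$. By Proposition 2, the better of these two rules has the stated guarantee. □

## 5 Collaborative learning under internal regret

In [14], collaboration means aligning forecasts on a common value. We let the operator induce a similar alignment by a penalty. Each supplier proposes a complete allocation, the average is implemented, and each supplier pays for its distance to the average. Quadratic penalties of this kind go back to Groves and Ledyard [10]. Our analysis is close to that of distributed gradient methods [17], and it uses the interpolating deviations studied in [4]. Its purpose is to show that internal regret alone overcomes the limit of Theorem 7.

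The result holds in a more general setting. Let $\mathcal Y$ be a convex compact set of allocations in a Euclidean space, with diameter $L>0$. For instance, $\mathcal Y=\mathcal X^K$ describes $K$ generators. The value of $s_i$ at period $t$ is an arbitrary concave $G$-Lipschitz function $U_i^t:\mathcal Y\to\mathbb R$, which the operator never observes. Given $\varepsilon>0$, set
$$\kappa\triangleq\frac{G^2}\varepsilon,\qquad\eta\triangleq\min\Big\{1;\ \frac{\varepsilon}{2nL(G+6\kappa nL)}\Big\}.$$
Let $A\subset\mathcal Y$ be a finite set that comes within distance $\eta^2L$ of every point of $\mathcal Y$.

**Alignment rule**

(i) Each supplier proposes an allocation $a_i\in A$.

(ii) The operator implements $\overline a=\frac1n\sum_ia_i$.

(iii) Supplier $s_i$ pays $\kappa\|a_i-\overline a\|^2$, so that $\pi_i^t(\mathbf a)=U_i^t(\overline a)-\kappa\|a_i-\overline a\|^2$.

**Theorem 10.** *Under the alignment rule, for all sequences of concave $G$-Lipschitz values, all sequences of messages and every $T$,*
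$$\sum_{t\le T}\sum_i\pi_i^t(\mathbf a(t))\ \ge\ \max_{o\in\mathcal Y}\sum_{t\le T}\sum_iU_i^t(o)-\varepsilon T-\frac{n|A|}\eta\sum_iRI_i(T).$$

*Proof of Theorem 10.* See Appendix C.

**Corollary 11.** *In the model of Section 2, the supremum of the internal guarantee over memoryless designs is 1.*

*Proof of Corollary 11.* Apply Theorem 10 with $\mathcal Y=\mathcal X$, $U_i^t(\alpha)=\gamma_i\nu(t)\alpha_i$ and $G=\overline\gamma H$. Welfare is at least the sum of the utilities, and the optimal welfare is at least $\underline\gamma T$. The internal guarantee is thus at least $1-\varepsilon/\underline\gamma$. □

When $\overline\gamma\ge H\underline\gamma$, the ratio between the optimal guarantees under the two regret criteria is therefore exactly $\Lambda(n,H)$. This ratio is unbounded as $n$ and $H$ grow.

## 6 Conclusion

In a forward market, a production that varies by a factor $H$ allows Hannan consistent suppliers to conceal a total factor of exactly $H$ in their values. When the values are a priori unknown to within that factor, the best welfare guarantee is consequently $1/\Lambda(n,H)$, whatever prices, penalties or shared forecasts the operator uses. The limit disappears under internal regret. The choice between the two criteria, which affects convergence times in the simulations of [14], thus also determines what any forward market can guarantee.

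These guarantees are worst cases over all learners satisfying a regret criterion. A specific algorithm may behave better, and suppliers who accept regret in order to manipulate the market are outside the model. Two questions remain open. Can memoryless rules approach $1/\Lambda(n,H)$ for each fixed $H$? Can Corollary 11 be obtained with small message sets and a free option to abstain, both of which the alignment rule lacks?

## Appendix

### Appendix A: Proof of Proposition 2

Call a feasible point of (2) *symmetric* if, for some $k$, there are $k$ suppliers with $h_i=h=H^{1/k}$ and a common $y_i=y$, while the others have $h_i=1$. Its value is $1+k(\phi(h,y)-y)$. The possible values of $y$ are $[0,1/k]$ if $k<n$, and $1/n$ if $k=n$.

The function $\phi(h,y)-y$ is concave in $y$. Its maximum is $(\sqrt h-1)/(\sqrt h+1)$, reached at $y=1/(1+\sqrt h)$. The best symmetric value for a given $k$ is therefore $\Lambda_k$. As the maximum of a continuous function over a fixed compact set of values of $y$, it is continuous in $H$.

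Take a maximizer of (2). Its value is at least $\Lambda_1>1$, so every $y_i$ is less than 1. Call $i$ *active* if $h_i>1$. The function $\phi(h,y)$ is strictly increasing in $h$ for $0<y<1$, and $\phi(h,0)=0$. Hence $\prod_ih_i=H$, and every active supplier has $y_i>0$. For an active $i$, let $z_i=\phi(h_i,y_i)>y_i$. Then
$$\frac{z_i}{1-z_i}=h_i\frac{y_i}{1-y_i},\qquad\frac{\partial z_i}{\partial\ln h_i}=z_i(1-z_i),\qquad\frac{\partial z_i}{\partial y_i}=\frac{z_i(1-z_i)}{y_i(1-y_i)}.$$
Small transfers of $\ln h$ or of $y$ between two active suppliers are feasible in both directions. Both $z_i(1-z_i)$ and $y_i(1-y_i)$ are therefore the same for all active suppliers.

Suppose first that $y_i+y_j=1$ for two active suppliers. Then $h_ih_j=H$ and $z_i+z_j=\Lambda>1$, which forces $z_i=z_j$. The first identity gives $z_i/(1-z_i)=\sqrt H$. Hence $\Lambda=2\sqrt H/(1+\sqrt H)=\Lambda_1$.

Otherwise, all active suppliers have the same $y$. If they also have the same $z_i$, the maximizer is symmetric. If not, two of them satisfy $z_i<z_j=1-z_i$. For $0<x\le\frac12-z_i$, adjust $h_i$ and $h_j$ so that $(z_i,z_j)$ becomes $(z_i+x,z_j-x)$. This preserves $h_ih_j$, the objective and the set of active suppliers, so it yields another maximizer. It changes $z_i(1-z_i)$, so there cannot be a third active supplier. Taking $x=\frac12-z_i$ then gives a symmetric maximizer. This proves that $\Lambda=\max_k\Lambda_k$.

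For the asymptotic formula, let $m$ solve $m\ln m=\ln H$, so that $m\sim\ln H/\ln\ln H$. Fix $\varepsilon\in(0,1)$. We have $\phi(h,y)\le\min\{1;hy\}$, and at most $m/(1-\varepsilon)$ suppliers can have $h_i>m^{1-\varepsilon}$. Hence
$$\Lambda\le\min\Big\{n;\ \frac m{1-\varepsilon}+m^{1-\varepsilon}\Big\}.$$
Conversely, for large $H$, take the symmetric point with $k=\min\{n;\lfloor(1-\varepsilon)m\rfloor\}$ and $y=1/k$. Then $h=m^{m/k}\ge m^{1+\varepsilon}$, so
$$\Lambda\ge\frac{kh}{h+k}\ge\frac k{1+m^{-\varepsilon}}.$$
Letting $H\to+\infty$ and then $\varepsilon\to0$ concludes. □

### Appendix B: Proof of Theorem 8

We use the smoothness method of [19], with a deviation that does not depend on the current values.

The function $\Phi$ is non-decreasing, and
$$\Phi(D+1)\le\max\{1;\ D\,\Phi(D)\}\qquad\text{for all }D\ge0.\tag{7}$$
Indeed, $\Phi(D+1)=1$ for $D\le1$. For $D\ge1$, we have $\Phi(D+1)=D\,\Gamma(D)\le D\,\Phi(D)$, because $\Gamma\le1$ on $[1,2]$.

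Fix a period $t$ and its messages $\mathbf a$, and let $S=\sum_jp_j(\mathbf a)$. Every accepted unit with a bid of at least $z$ pays at least $z\Phi(D(z))$. Hence
$$S\ge z\,D(z)\,\Phi(D(z))\qquad\text{for all }z\ge0.\tag{8}$$

Let $\pi_i'$ be the utility of $s_i$ if it alone deviates to $(o_i,b_i^*)$. We claim that
$$\pi_i'+o_iS\ge\frac{M-1}{M^2}V_i^t(o_i).\tag{9}$$
Both sides vanish if $o_i=0$, so assume that $o_i>0$.

Since $D(z)=\min\{M;\sum_{j:\,b_j\ge z}q_j\}$, the deviation raises each $D(z)$ by at most 1. By (7) and (8), the deviator pays at most $\max\{b_i^*;S\}\le b_i^*+S$ per accepted unit. Let $\xi\in[0,1]$ be the accepted fraction of its order. Concavity gives $V_i^t(\xi o_i/M)\ge\xi V_i^t(o_i)/M$. Therefore
$$\pi_i'+o_iS\ge\xi\Big(\frac{V_i^t(o_i)}M-o_ib_i^*\Big)+(1-\xi)\,o_iS.$$

The term in parentheses is at least the right side of (9), because $o_ib_i^*\le V_i^t(o_i)/M^2$. If $\xi<1$, the other orders with bids of at least $b_i^*$ total at least $M-1$. Then $D(b_i^*)\ge M-1$, and (8) gives $S\ge b_i^*(M-1)!$. By (6) and the choice of $M$,
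$$o_iS\ge\frac{(M-1)!}{2HM^2}V_i^t(o_i)\ge\frac{M-1}{M^2}V_i^t(o_i).$$
This proves (9).

Since $\sum_io_i\le1$ and $S\ge0$, summing (9) over $i$ gives
$$\sum_i\pi_i'+S\ge\frac{M-1}{M^2}\sum_iV_i^t(o_i).$$
The welfare of the period equals $\sum_i\pi_i^t(\mathbf a)+S$. The deviation is the same at every period, so the sum over $t\le T$ of $\pi_i'-\pi_i^t(\mathbf a(t))$ is at most $R_i(T)$. Summing over $t$ concludes. □

### Appendix C: Proof of Theorem 10

Fix $o\in\mathcal Y$. For $a\in A$, let $\chi(a)$ be a point of $A$ nearest to $a+\eta(o-a)$. Fix a period, drop the index $t$, and write $W=\sum_iU_i$ and $d_i=a_i-\overline a$. Then $\sum_id_i=0$ and $\|d_i\|\le L$. The displacement $\delta_i\triangleq\chi(a_i)-a_i$ satisfies
$$\delta_i=\eta(o-\overline a)-\eta d_i+e_i,\qquad\|e_i\|\le\eta^2L,\qquad\|\delta_i\|\le2\eta L.$$

If $s_i$ alone deviates to $\chi(a_i)$, the allocation becomes $\overline a+\delta_i/n$. Compare it with the point $\overline a+\frac\eta n(o-\overline a)$ of $\mathcal Y$. The Lipschitz property and concavity give
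$$U_i\Big(\overline a+\frac{\delta_i}n\Big)-U_i(\overline a)\ge\frac\eta n\big(U_i(o)-U_i(\overline a)\big)-\frac Gn\big(\eta\|d_i\|+\eta^2L\big).$$

The same deviation turns $d_i$ into $d_i+\omega\delta_i$, where $\omega=1-\frac1n\in[\frac12,1)$. Since $\sum_id_i=0$, we have $\sum_id_i\cdot\delta_i\le-\eta\sum_i\|d_i\|^2+n\eta^2L^2$. Hence
$$\sum_i\big(\|d_i+\omega\delta_i\|^2-\|d_i\|^2\big)\le-\eta\sum_i\|d_i\|^2+6n\eta^2L^2.$$

Let $J\triangleq\sum_i\big[\pi_i(\chi(a_i),\mathbf a_{-i})-\pi_i(\mathbf a)\big]$. Combining the last two displays gives
$$J\ge\frac\eta n\big(W(o)-W(\overline a)\big)+\eta\sum_i\Big(\kappa\|d_i\|^2-\frac Gn\|d_i\|\Big)-\eta^2L(G+6\kappa nL).$$
For every real $x$,
$$\kappa x^2-\frac Gnx\ \ge\ \frac\kappa2x^2-\frac{G^2}{2\kappa n^2}\ \ge\ \frac\kappa nx^2-\frac{G^2}{2\kappa n^2}.$$
Using this bound and multiplying by $n/\eta$, we obtain
$$\frac n\eta J\ \ge\ W(o)-\sum_i\pi_i(\mathbf a)-\frac{G^2}{2\kappa}-n\eta L(G+6\kappa nL)\ \ge\ W(o)-\sum_i\pi_i(\mathbf a)-\varepsilon.$$

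The map $\chi$ is the same at every period. For each $i$, group the periods according to the message $a_i(t)$. This shows that the sum of $J$ over $t\le T$ is at most $|A|\sum_iRI_i(T)$. Summing over $t$ and maximizing over $o$ concludes. □
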